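# Randomized particle optimization from score evaluations: the optimal dimension-free exponent for the Gaussian-kernel Stein discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods for Bayesian inference often access the posterior only through its score. An example is the greedy Frank–Wolfe method of Futami, Cui, Sato and Sugiyama, whose guarantees assume an accurate linear minimization oracle. We ask how fast any randomized method can converge when every score evaluation is counted. The error is the kernelized Stein discrepancy for a fixed Gaussian kernel. A method makes $N$ score evaluations and returns a probability measure on at most $N$ particles. For dissipative targets whose score has bounded derivatives of orders $1,\dots,r$, we give a greedy method with error $N^{-\beta_r}$, up to logarithms, in every fixed dimension $d$. Here
$$\beta_r=r+\frac12+\frac1{2(r+1)}.$$
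For $d\ge2$, we prove that no such method has a worst-case exponent above $\beta_r+r/(2(r+1)\lfloor d/2\rfloor)$, even on small perturbations of the standard Gaussian. Thus $\beta_r$ is exactly the best exponent valid in all dimensions. For a log density with bounded Hessian, it is $7/4$.

## 1 Introduction

In Bayesian inference, the posterior $p$ is usually known only up to a constant factor. Its score $s=\nabla\log p$ does not depend on that factor, and many approximation methods use nothing else. Stein variational gradient descent (SVGD) [2] moves a fixed set of particles, while the Stein points (SP) method [3] adds particles one at a time.

Futami et al. [1] proposed MMD-FW, which greedily minimizes the maximum mean discrepancy (MMD) by the Frank–Wolfe algorithm. They state a linear rate for finite-dimensional kernels and the rate $N^{-1/2}$ for infinite-dimensional ones, and they report linear convergence in experiments with the Gaussian kernel. The bounds assume that each call to the linear minimization oracle (LMO) has a fixed relative accuracy. The implemented oracle starts at a random point and follows a vector field built from the scores of earlier particles.

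This leaves open how much can be guaranteed from random choices and score evaluations alone. The field followed in [1] is the witness of the kernelized Stein discrepancy (KSD), so we study the question for KSD, with the Gaussian kernel and nonnegative weights. We make three contributions.

1. We turn the idea of following a frozen vector field into an oracle with a proved cost. For dissipative targets whose score has $r$ bounded derivatives, the resulting greedy method has error $N^{-\beta_r}$ up to logarithms in each fixed dimension.
2. We prove a worst-case lower bound for all adaptive randomized methods that use $N$ score evaluations and $N$ particles in dimension $d\ge2$. It excludes linear convergence, and its exponent tends to $\beta_r$ as $d$ grows.
3. For the lower bound, we construct a random function with one sharp drop that gradient queries cannot locate. The drop is concealed by upward jumps, which are concealed in turn by smaller upward jumps.

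We count score evaluations only, and constants and logarithmic factors depend on $d$. The results concern KSD, so they do not by themselves contradict the conditional MMD bounds in [1].

## 2 Preliminary

In this section, we recall KSD, explain its role in MMD-FW, and define the query model.

### 2.1 Kernelized Stein discrepancy

Fix $h>0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,y)=\exp(-|x-y|^2/2h^2)$ on $\mathbb R^d$. For $f\in\mathcal H^d$, the Stein operator is
$$\mathcal S_pf(x)=s(x)\cdot f(x)+\operatorname{div}f(x)=\langle f,\xi(x)\rangle,\qquad \xi(x)=s(x)k(x,\cdot)+\nabla_xk(x,\cdot).$$
The KSD [4, 5] of $\hat p=\sum_iw_i\delta_{x_i}$ is
$$\mathrm{KSD}(\hat p)=\sup_{\|f\|\le1}\sum_iw_i\,\mathcal S_pf(x_i)=\Big\|\sum_iw_i\xi(x_i)\Big\|.\tag{1}$$
It is the MMD between $\hat p$ and $p$ for the kernel $\langle\xi(x),\xi(y)\rangle$.

### 2.2 MMD-FW

The LMO objective in [1] is $\sum_iw_ik(x_i,x)-\int k(y,x)p(y)\,dy$. By integration by parts, the gradient of the integral is $\int k(y,x)s(y)p(y)\,dy$. Replacing $p$ by $\hat p$ in this expression gives the descent direction $\sum_iw_i\xi(x_i)$, whose norm is (1). This is the derivation of Eq. (5) in [1], although the sign and normalization printed there differ.

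With $n$ particles and Gram matrix $K$, the empirical quadrature weights in [1] are $K^{-1}(K\mathbf 1/n)=\mathbf 1/n$. The output is therefore a probability measure. After initialization, each particle needs one score evaluation.

### 2.3 The query model

Fix integers $d,r\ge1$ and a constant $L\ge2$. Let $\mathcal P$ be the class of positive densities on $\mathbb R^d$ with $s\in C^r$ and
$$|s(0)|\le L,\qquad \sup_x\|D^js(x)\|\le L\quad(1\le j\le r),\qquad x\cdot s(x)\le L-|x|^2/L .$$
The last condition is dissipativity. It allows multimodal targets.

For $0<\eta\le1/2$, let $\mathcal G_\eta\subset\mathcal P$ consist of the densities
$$p\propto\exp(-|x|^2/2+U),\qquad U\in C^\infty,\qquad \sup_x\|D^jU(x)\|\le\eta\quad(0\le j\le r+1).$$
These are strongly log-concave, with condition number at most $(1+\eta)/(1-\eta)$.

An *$N$-query method* evaluates $s$ exactly at no more than $N$ points, chosen adaptively and possibly at random. It returns a probability measure on at most $N$ points, which need not have been queried. All other computation is free, but values of $\log p$ are not available.

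## 3 Proposed method and its limit

In this section, we describe the method and then state the upper and lower bounds.

### 3.1 Greedy selection by bisection along a flow

Given an accuracy $\varepsilon$ and a field $f$ with $\|f\|\le1$, we ask only for a point where $\mathcal S_pf<4\varepsilon$. We search along a trajectory $\dot x_t=f(x_t)$. The function $G(t)=\mathcal S_pf(x_t)$ satisfies
$$\int_a^bG(t)\,dt=\int_0^1(x_b-x_a)\cdot s\big(x_a+v(x_b-x_a)\big)\,dv+\int_a^b\operatorname{div}f(x_t)\,dt,\tag{2}$$
because the first term on the right is $\log p(x_b)-\log p(x_a)$. Thus the mean of $G$ over a very long trajectory can be estimated from scores on a single chord. Put
$$n=\varepsilon^{-1/\beta_r},\qquad \lambda=n^{1/(2r+2)},\qquad\text{so that}\qquad \varepsilon\lambda=n^{-r-1/2}.\tag{3}$$

**Algorithm 1 (Flow-search).** The input is a field $f$ with $\|f\|\le1$.

1. Compute the trajectory of Lemma 1 in Appendix A, on which $G$ has mean at most $\varepsilon$.
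2. While the current time interval is longer than $\lambda$, halve it. Estimate the mean of $G$ on both halves by (2), and keep the half with the smaller estimate.
3. Draw uniform times from the remaining interval until $G(t)<4\varepsilon$, and return $x_t$.

The outer loop uses a subspace $\mathcal F\subset\mathcal H^d$ of dimension $O(\log^d(1/\varepsilon))$, specified in Appendix A.

**Algorithm 2 (Greedy particle selection).** Start with no particles and repeat the following steps.

1. Let $f$ be the centroid of $\{f'\in\mathcal F:\|f'\|\le1,\ \mathcal S_pf'(x_i)\ge4\varepsilon\text{ for all current particles }x_i\}$.
2. Add the particle returned by Flow-search for $f$.
3. Minimize (1) over all probability weights. Stop if the minimum is at most $17\varepsilon$.

### 3.2 Theoretical guarantee

We first bound the error of this method.

**Theorem 1 (Upper bound).** *Fix $d,r,L,h$. There is a constant $C$ such that, for all sufficiently large $N$, Algorithm 2 gives an $N$-query method with the following property. For every $p\in\mathcal P$, with probability at least $1-1/N$,*
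$$\mathrm{KSD}(\hat p)\le(\log N)^C\,N^{-\beta_r},$$
*and $\hat p$ has at most $C(\log N)^{d+1}$ particles.*

The proof is in Appendix A. Our main result limits any further improvement.

**Theorem 2 (Lower bound).** *Fix $d\ge2$, $r\ge1$, $h>0$, $\eta\in(0,1/2]$ and $\gamma>0$, and put $m=\lfloor d/2\rfloor$. For all sufficiently large $N$ and every $N$-query method, there is a target $p\in\mathcal G_\eta$ on which, with probability at least $9/10$,*
$$\mathrm{KSD}(\hat p)\ge N^{-\beta_r-\frac{r}{2(r+1)m}-\gamma}.$$

The proof is in Appendices B and C.

Let $\beta^*(d,r)$ be the supremum of the exponents $\beta$ such that, for all large $N$, some $N$-query method has error at most $N^{-\beta}$ with probability at least $1/2$ on each $p\in\mathcal P$. For $d\ge2$, the two theorems give
$$\beta_r\le\beta^*(d,r)\le\beta_r+\frac{r}{2(r+1)\lfloor d/2\rfloor}.$$
Hence $\inf_d\beta^*(d,r)=\lim_{d\to\infty}\beta^*(d,r)=\beta_r$. The first values are $7/4$, $8/3$ and $29/8$. In dimension $56$, that of the logistic regression example in [1], we obtain $1.75\le\beta^*(56,1)<1.759$.

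### 3.3 Discussion

Here is the intuition for the exponent. Suppose that $G$ is of order $\varepsilon$ for a time $\lambda$, apart from one dip that cancels its integral. Smoothness forces the dip to have width at least of order $(\varepsilon\lambda)^{1/(r+1)}$. Random search finds it with $\lambda/(\varepsilon\lambda)^{1/(r+1)}$ queries. One more bisection instead costs $(\varepsilon\lambda)^{-1/(r+1/2)}$ queries. The choice (3) balances these costs.

It is less clear that no better strategy exists. A drop in the log density changes the transverse gradient downstream, and a method could bisect on that change. Noise can mask the change, but a method could then integrate the score around a thin rectangle whose long sides follow the flow. We cannot prevent this with large symmetric noise along the flow, since that would make $G$ negative in many places.

Our construction therefore uses rare *upward* jumps of random size, which keep $G$ positive. They spoil the integration provided that they are themselves hard to find. We hide them by smaller jumps and repeat this over finitely many scales.

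The absence of density values matters: they would make (2) computable exactly, so the lower bound does not cover methods that use them. We also recall that Gaussian-kernel KSD need not control weak convergence in dimension $d\ge3$ [6].

## 4 Related works

### Relation to SVGD and SP

SP has KSD of order $\sqrt{\log N/N}$ with $N$ particles when its optimization subproblems are solved accurately enough [3]. Time-averaged bounds of order $N^{-1/2}$ are known for $N$-particle SVGD [7]. Both statements count particles, and the score evaluations used to place them are an additional cost. Our Lemma 1 is a pathwise version of the entropy identity behind SVGD [2].

### Relation to reweighting and kernel quadrature

Optimal nonnegative reweighting of independent samples gives $o(N^{-1/2})$ under suitable conditions [8, 9]. Li, Dwivedi and Mackey [9] also retain an error of order $N^{-1/2}$, up to logarithms, with polylogarithmically many weighted particles. Hayakawa [10] gives convex-geometric error bounds for positive weights. Karvonen and Santin [11] prove optimal Sobolev rates for greedy quadrature when the kernel mean is available. The lower bound in [12] concerns estimating KSD from samples, which is a different task. We know of no earlier determination of the randomized exponent for our problem.

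### Relation to optimization and numerical integration

The closest precursor of Algorithm 2 is the method of Davis et al. [13] for finding a short vector in a Goldstein subdifferential. It combines centroid cuts with an inner-product oracle, implemented by random search or bisection on a segment. We use their cutting-plane scheme. Our oracle must work on trajectories of unbounded length, which is the source of the new exponent.

We integrate along chords by Bakhvalov's randomized method [14]. Chewi, Bubeck and Salim [15] showed that randomness and function values both affect the complexity of finding stationary points in one dimension. Concealing a narrow feature at a random location is a standard lower-bound idea in these subjects. The new step here is the recursive concealment in Appendix B.

## 5 Conclusions

We determined the best dimension-free exponent for randomized particle approximation in Gaussian-kernel KSD, using score evaluations and nonnegative weights. For dissipative targets with bounded Hessian of the log density, it is $7/4$. The exact exponent in each fixed dimension remains open, as do signed weights and the running time needed to attain these rates.

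## Appendix A. Proof of Theorem 1

Constants depend on $d,r,L,h$. Let $\varepsilon$ be small, and put $\ell=\log(1/\varepsilon)$ and $R^2=12L\ell$. The notation $\tilde O$ hides powers of $\ell$. By the reproducing property, derivatives of each fixed order are uniformly bounded over the unit ball of $\mathcal H^d$.

**Lemma 1.** *For each $f$ with $\|f\|\le1$, there is a trajectory $(x_t)_{0\le t\le\sigma}$ of $f$ in $\{|x|\le R\}$, with $0<\sigma\le\varepsilon^{-2}$, such that $\int_0^\sigma G\le\varepsilon\sigma$ for every $p\in\mathcal P$.*

*Proof.* Start at $|x_0|\le1$. Let $\sigma$ be the minimum of $\varepsilon^{-2}$ and the first time at which $|x_t|=R$. The Jacobian determinant of the flow is $j_t=\exp\int_0^t\operatorname{div}f(x_v)\,dv$.

For fixed $t$, the flow is injective, so $\int_{|x_0|\le1}1_{\{t<\sigma\}}j_t\,dx_0$ is at most the volume of the ball of radius $R$. Hence some $x_0$ satisfies $\int_0^\sigma j_t\,dt\le\varepsilon^{-2}R^d$. This choice does not involve $p$. Since $j_t'=j_t\operatorname{div}f(x_t)$, it gives $j_\sigma\le1+C\varepsilon^{-2}R^d$.

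We have $|s|\le2L$ on the unit ball. Integrating dissipativity along rays outside that ball gives $\log p(x)-\log p(x_0)\le C-|x|^2/(4L)$. For small $\varepsilon$, therefore,
$$\int_0^\sigma G=\log p(x_\sigma)-\log p(x_0)+\log j_\sigma\le3\ell-\frac{|x_\sigma|^2}{4L}.$$
If $|x_\sigma|=R$, the right side is zero. Otherwise $\sigma=\varepsilon^{-2}$, and $3\ell\le\varepsilon\sigma$. ∎

**Lemma 2.** *Flow-search can be run with $\tilde O(n)$ queries so that it succeeds with probability $1-\tilde O(\varepsilon^2)$.*

*Proof.* There are at most $k_0=\lceil\log_2\varepsilon^{-2}\rceil$ bisections. The chord integrand in (2) has $r$th derivative bounded by $L(2R)^{r+1}$. Interpolate it by polynomials of degree $r-1$ on $n'$ equal subintervals. The residual is uniformly $\tilde O(n'^{-r})$.

Integrate the interpolant exactly, and average the residual at $n'$ independent uniform points. By Hoeffding's inequality, the error is $\tilde O(n'^{-r-1/2})$ with probability at least $1-\varepsilon^2$. By (3), some $n'=\tilde O(n)$ makes this at most $\varepsilon\lambda/(2k_0)$.

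Each half is longer than $\lambda/2$, so its mean is estimated within $\varepsilon/k_0$. A bisection thus raises the mean by at most $2\varepsilon/k_0$. The final interval has length $l\le\lambda$ and mean at most $3\varepsilon$.

On that interval, put $G_0=G-4\varepsilon$ and $I=\int|G_0|$. Then $I\ge\varepsilon l$, and the negative part of $G_0$ has integral at least $I/2$. Also $|G_0^{(r)}|\le\Gamma:=CR$. For $0<w\le l$, Taylor's theorem and equivalence of norms on polynomials, applied on subintervals of length $w$, give
$$\|G_0\|_\infty\le C(I/w+\Gamma w^r).$$
Take $w=\min\{l,(I/\Gamma)^{1/(r+1)}\}$. The right side is then at most $2CI/w$, so $\{G_0<0\}$ has measure at least $w/(4C)$. By (3),
$$\frac wl\ge\min\Big\{1,\frac{(\varepsilon\lambda/\Gamma)^{1/(r+1)}}{\lambda}\Big\}=\frac{1}{\Gamma^{1/(r+1)}n}.$$
Thus $\tilde O(n)$ uniform draws find this set with probability at least $1-\varepsilon^2$. ∎

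We now analyze the outer loop. The functions $e_\alpha(x)=x^\alpha e^{-|x|^2/2h^2}/(h^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$. With $u=|x|^2/h^2$ and $1_i$ the $i$th unit multi-index,
$$\sum_{|\alpha|=j}e_\alpha(x)^2=e^{-u}\frac{u^j}{j!},\qquad h\,\partial_ie_\alpha=\sqrt{\alpha_i}\,e_{\alpha-1_i}-\sqrt{\alpha_i+1}\,e_{\alpha+1_i}.$$
Let $\mathcal F$ consist of the fields with components in the span of $\{e_\alpha:|\alpha|\le j_0\}$. For $|x|\le R$, the squared distance from $\xi(x)$ to $\mathcal F$ is at most $CR^2\sum_{j\ge j_0}(j+2)u^j/j!$. As $u=O(\ell)$, some $j_0=O(\ell)$ makes this at most $\varepsilon^2$. Then $\dim\mathcal F=O(\ell^d)$.

Suppose that Algorithm 2 has not stopped. The convex hull of the projections of the $\xi(x_i)$ onto $\mathcal F$ is at distance more than $16\varepsilon$ from zero. Some unit vector $v\in\mathcal F$ therefore has $\langle v,\xi(x_i)\rangle>16\varepsilon$ for all $i$. Since $\|\xi(x_i)\|\le CR$, the set in step 1 contains a ball of radius $c\varepsilon/R$ about $v/2$.

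Each new particle cuts off the centroid of this set. By Grünbaum's theorem [16], either side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The algorithm therefore stops after $O(\ell^{d+1})$ successful rounds.

The total cost is $\tilde O(\varepsilon^{-1/\beta_r})$ queries, and the failure probability is $\tilde O(\varepsilon^2)\le\varepsilon$. On failure, we stop at the budget and return any single point. Taking $\varepsilon=(\log N)^{C'}N^{-\beta_r}$ with $C'$ large proves the theorem. ∎

## Appendix B. Hiding a row in a grid

The notation in this appendix is independent of Appendix A.

### B.1 The random grid

Fix an integer $J\ge1$, and let $B$ be a large even integer. Put $n=B^J$ and $A=\log n$. For $0\le j\le J$, partition $[n]=\{1,\dots,n\}$ into consecutive *level-$j$ intervals* of length $B^j$. A cell $(t,i)\in[n]^2$ has row $t$ and column $i$.

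For $1\le j\le J$, a *level-$j$ box* is a set $Q=H\times I$, where $H$ is a level-$(j-1)$ interval and $I$ is a level-$j$ interval. Its *parts* are the $B$ level-$(j-1)$ subintervals of $I$. We call these boxes *decoys*. One further box, the *root*, is $[n]\times[n]$, with the single part $[n]$. In every box, each part has length $g_Q:=|H|$.

Each box receives an independent uniform row $\tau_Q\in H$ and a profile $\omega_Q\in\mathbb R^n$. The root has profile $-B^2\mathbf 1$. A decoy has profile
$$\omega_Q=A\sigma_I+\sqrt{g_Q}\,\Pi_I\zeta_Q.\tag{4}$$
Here $\sigma_I$ is $1$ on the left half of $I$, $-1$ on the right half, and zero elsewhere. The matrix $\Pi_I$ projects orthogonally onto the vectors that are supported on $I$, constant on its parts, and of sum zero. The $\zeta_Q$ are standard Gaussian vectors, independent of each other and of the rows. Each entry of the Gaussian term in (4) has variance at most one.

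A query at $(t,i)$ *hits* $Q=H\times I$ if $t=\tau_Q$ and $i\in I$. The query returns:

- (a) the number $\sum_{Q:\tau_Q<t}\omega_Q(i)$;
- (b) the identity and profile of each box that it hits;
- (c) the vector $\sum_Q\omega_Q$.

**Proposition 3.** *For large $B$, a deterministic algorithm with at most $N'\ge1$ adaptive queries hits the root with probability at most $C_JB^4N'/n$.*

We prove this in the next three subsections.

### B.2 A change-of-measure lemma

**Lemma 4.** *Let $\tau$ be uniform on a finite set $H$, and let $\zeta$ be an independent standard Gaussian vector. A deterministic algorithm makes a bounded number of adaptive queries to an oracle depending on $(\tau,\zeta)$. For $t\in H$, let $\varphi_t$ be a nondecreasing function from finite sets of queries to $[0,1]$. Suppose that there are vectors $b_t(x)$ and matrices $W(x)$ with the following properties.*

*(i) If $\tau=t$ and $\varphi_t(\{x\})<1$, the answer at $x$ is $b_t(x)+W(x)\zeta$.*

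*(ii) For every set $X$ with $\varphi_t(X),\varphi_{t'}(X)<1$, some $\theta$ satisfies*
$$W(x)\theta=b_t(x)-b_{t'}(x)\quad(x\in X),\qquad|\theta|^2\le\varphi_t(X)+\varphi_{t'}(X).$$

*Then the set $X$ of queries made by the algorithm satisfies*
$$\mathbb E\,\varphi_\tau(X)\le\frac7{|H|}\,\mathbb E\sum_{t\in H}\varphi_t(X).$$

*Proof.* Fix $t,t'$. Stop the algorithm when it proposes a query that makes $\varphi_t$ or $\varphi_{t'}$ equal to one, and leave that query unanswered. Let $X'$ be the set of queries proposed in the stopped run. Let $P$ and $P'$ be the laws of this run under $\tau=t$ and $\tau=t'$. Write $\mathbb E_t$ for expectation given $\tau=t$.

Subtract $b_{t'}(x)$ from each answer and split it into scalars. These have the form $\langle v_l,\zeta\rangle$ under $P'$ and $\langle v_l,\zeta+\theta\rangle$ under $P$, with $\theta$ from (ii) for the answered queries. Both $v_l$ and $\langle v_l,\theta\rangle$ are determined by the earlier answers.

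Apply Gram–Schmidt to the $v_l$. If $v_l$ depends linearly on earlier vectors, its answer is the same function of earlier answers under both laws. Otherwise, the answer is equivalent to a variable with conditional law $\mathcal N(\langle u_l,\theta\rangle,1)$ under $P$ and $\mathcal N(0,1)$ under $P'$, where the $u_l$ are orthonormal. The chain rule gives
$$\mathrm{KL}(P\|P')=\tfrac12\mathbb E_t\sum_l\langle u_l,\theta\rangle^2\le\tfrac12\mathbb E_t[\varphi_t(X)+\varphi_{t'}(X)].$$

For a variable $Y$ with values in $[0,1]$, the entropy inequality gives
$$\mathbb E_PY\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^Y\le\mathrm{KL}(P\|P')+2\mathbb E_{P'}Y.$$
The stopping rule implies $\varphi_t(X)\le\varphi_t(X')+\varphi_{t'}(X)$. Taking $Y=\varphi_t(X')$, we obtain
$$\mathbb E_t\varphi_t(X)\le\tfrac12\mathbb E_t\varphi_t(X)+\tfrac32\mathbb E_t\varphi_{t'}(X)+2\mathbb E_{t'}\varphi_t(X).$$
Average over independent uniform $t,t'$ and rearrange. ∎

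### B.3 Exposed boxes and a Poincaré inequality

Fix the rows $\tau_Q$ and a set $X$ of queried cells. By induction on the level, we define a set $D_I$ of *discarded rows* for each column interval $I$. At level zero, $D_I$ is empty.

For a box $Q=H\times I$, including the root, put
$$q_Q=|X\cap Q|,\qquad H^*=H\setminus\bigcup_{I'\text{ a part of }Q}D_{I'}.$$
A column is *active* in $Q$ if it contains a cell of $X\cap Q$. In an active column, cut $H$ into *runs* by starting a new run at each queried row. Let $\mathrm{run}_i(t)$ be the run containing $t$, and define
$$\kappa_Q(t)=\sum_{i\text{ active}}\frac1{|H^*\cap\mathrm{run}_i(t)|}\qquad(t\in H^*).$$
There are at most $2q_Q$ runs, so $\sum_{t\in H^*}\kappa_Q(t)\le2q_Q$.

Set $\Lambda_Q=6\cdot19^J(2A)^2$ for decoys and $\Lambda_Q=6\cdot19^JB^4$ for the root. For $t\in H$, define $\varphi_{Q,t}(X)=1$ in any of these three cases:

- $q_Q>g_Q/2$;
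- $t\notin H^*$;
- row $t$ contains a cell of $X\cap Q$.

Otherwise, put $\varphi_{Q,t}(X)=\min\{1,\Lambda_Q\kappa_Q(t)\}$.

Call $Q$ *exposed* if $\varphi_{Q,\tau_Q}(X)=1$. Every hit box is exposed. To complete the induction, let $D_I$ be the union of the sets $D_{I'}$ over the parts of $I$ and the sets $H$ over the exposed decoys $H\times I$.

By induction, $D_I$ and $\varphi_{Q,t}$ are nondecreasing in $X$. Apart from $X$, the function $\varphi_{Q,t}$ depends only on the rows of lower-level boxes. Adding the contributions of the cases above gives
$$\sum_{t\in H}\varphi_{Q,t}(X)\le|H\setminus H^*|+5\Lambda_Qq_Q.\tag{5}$$

Call $F:[n]^2\to\mathbb R$ *admissible* if $F(t,i)=F(t-1,i)$ whenever $t\ge2$ and $(t,i)\notin X$. Write $F_t$ for row $t$, and define
$$\operatorname{osc}_I(t)=\min_{c\in\mathbb R}\sum_{i\in I}(F(t,i)-c)^2,\qquad \mathcal E_I=\sum_{\substack{Q'=H'\times I'\text{ unexposed decoy}\\ I'\subseteq I}}g_{Q'}\,|\Pi_{I'}F_{\tau_{Q'}}|^2 .$$

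**Lemma 5.** *Let $F$ be admissible. For every level-$j$ interval $I$,*
$$\sum_{t\notin D_I}\operatorname{osc}_I(t)\le19^j\mathcal E_I.\tag{6}$$
*Moreover, let $Q$ be the root or a decoy with $\|\omega_Q\|_\infty\le2A$. If $\varphi_{Q,t}(X),\varphi_{Q,t'}(X)<1$, then*
$$\langle\omega_Q,F_t-F_{t'}\rangle^2\le\big(\varphi_{Q,t}(X)+\varphi_{Q,t'}(X)\big)\sum_{I'\text{ a part of }Q}\mathcal E_{I'}.\tag{7}$$

*Proof.* Consider a box $Q=H\times I$ with $q_Q\le g/2$, where $g=g_Q$. Put
$$V_Q=\sum_{t\in H^*}\ \sum_{I'\text{ a part}}\operatorname{osc}_{I'}(t).$$
At least half of the columns in each part are inactive, and in those columns $F$ is constant over $H$. Let $c$ be the vector on $I$ that equals, on each part, the mean of $F$ over its inactive columns.

For $t\in H$, the squared difference between this mean and the full mean on a part $I'$ is at most $2\operatorname{osc}_{I'}(t)/g$. Therefore
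$$\sum_{t\in H^*}\sum_{i\in I}(F(t,i)-c(i))^2\le3V_Q.\tag{8}$$

Let $v$ be supported on $I$ and constant on its parts. The total contribution of the inactive columns to $\langle v,F_t-c\rangle$ is zero. In active columns, $F$ is constant on runs. Cauchy–Schwarz with the weights $|H^*\cap\mathrm{run}_i(t)|$, followed by (8), gives
$$\langle v,F_t-c\rangle^2\le3\|v\|_\infty^2\,\kappa_Q(t)\,V_Q\qquad(t\in H^*).\tag{9}$$

Now let $Q$ be an unexposed decoy. Then $\tau_Q\in H^*$ and $\kappa_Q(\tau_Q)\le1$. A unit vector in the range of $\Pi_I$ has $\|v\|_\infty^2\le1/g$, so (9) gives $g|\Pi_I(F_{\tau_Q}-c)|^2\le3V_Q$. Decompose $F_t=(F_t-c)-(F_{\tau_Q}-c)+F_{\tau_Q}$ and use (8) to obtain
$$\sum_{t\in H^*}|\Pi_IF_t|^2\le18V_Q+3g|\Pi_IF_{\tau_Q}|^2.$$
Since $\operatorname{osc}_I(t)=\sum_{I'}\operatorname{osc}_{I'}(t)+|\Pi_IF_t|^2$, it follows that
$$\sum_{t\in H^*}\operatorname{osc}_I(t)\le19V_Q+3g|\Pi_IF_{\tau_Q}|^2.$$
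The sets $H^*$ of the unexposed decoys with column interval $I$ partition the complement of $D_I$. Summing over them proves (6) by induction, since the left side vanishes at level zero.

Finally, (6) gives $V_Q\le19^J\sum_{I'}\mathcal E_{I'}$ for every box. Apply (9) with $v=\omega_Q$ at $t$ and at $t'$. The choice of $\Lambda_Q$ gives (7). ∎

### B.4 Proof of Proposition 3

Fix a box $Q$. Condition on all rows other than $\tau_Q$, and also on $\zeta_Q$ if $Q$ is a decoy. In that case assume $\|\omega_Q\|_\infty\le2A$, which fails with probability at most $n^{-3}$ for large $B$.

We apply Lemma 4 with $\varphi_t=\varphi_{Q,t}$, letting $\zeta$ collect the remaining Gaussian vectors. Hypothesis (i) holds because a query with $\varphi_{Q,t}(\{x\})<1$ does not hit $Q$ when $\tau_Q=t$.

For (ii), we shift only the vectors $\zeta_{Q'}$ of unexposed decoys whose column interval lies in a part of $Q$. These boxes are not hit, and $Q$ is not hit at either position. The answers (b) therefore need no correction.

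Any linear combination of the answers (a) and (c) has the form
$$\sum_{Q'}\langle\omega_{Q'},F_{\tau_{Q'}}\rangle,\qquad F(t,i)=\lambda_i+\sum_{t_1:\,(t_1,i)\in X}\lambda_{t_1,i}\,1_{\{t<t_1\}},$$
and this $F$ is admissible. Moving $\tau_Q$ from $t'$ to $t$ changes the combination by $\langle\omega_Q,F_t-F_{t'}\rangle$. Its gradient with respect to the permitted shifts has squared norm $\sum_{I'}\mathcal E_{I'}$.

A linear system $W\theta=b$ has a solution with $|\theta|\le\vartheta$ exactly when $|\lambda\cdot b|\le\vartheta|W^\top\lambda|$ for all $\lambda$. Hence (7) proves (ii).

Lemma 4 and (5) now give
$$\Pr(Q\text{ is exposed})\le\frac7{g_Q}\,\mathbb E\big[|H\setminus H^*|+5\Lambda_Qq_Q\big]+n^{-3}.\tag{10}$$
Let $d_j=\mathbb E\sum_I|D_I|$, where the sum is over level-$j$ intervals. Multiply (10) by $g_Q$ and sum over the level-$j$ boxes. These partition the grid, so
$$d_j\le d_{j-1}+7d_{j-1}+C_JA^2N'+1.$$
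Since $d_0=0$, we get $d_J\le C_JA^2N'$. Apply (10) to the root, for which $H\setminus H^*=D_{[n]}$. As $A\le B$ for large $B$, the proposition follows. ∎

## Appendix C. Proof of Theorem 2

We use the grid of Appendix B. Constants may depend on $d,r,h,\eta,\gamma$ and $J$.

### C.1 A smooth function from the grid

Fix a smooth nondecreasing function $\psi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $v\in[0,n]$ and $u\in\mathbb R$, put
$$Y_Q(u)=\sum_{i=1}^n\omega_Q(i)\,\psi(u-i+1),\qquad Z(v,u)=\sum_QY_Q(u)\Big(\psi(v-\tau_Q+1)-\frac vn\Big).$$
The function $Z$ extends smoothly and $n$-periodically in $v$, and it vanishes for $u\le0$.

For a decoy $Q=H\times I$, the function $Y_Q$ vanishes on $[i-1,i]$ when $i\notin I$, because its profile sums to zero. Consequently, the grid answer at $(t,i)$ determines $\nabla Z$ on $[t-1,t]\times[i-1,i]$.

Let $\mathcal O$ be the event that the Gaussian terms in (4) satisfy the following two bounds:

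- every entry has absolute value at most $A$;
- for every $(t,i)$, the sum of their $i$th entries over decoys with $\tau_Q\le t$ has absolute value at most $A\sqrt{2n}$.

At most $2n$ decoys meet a column. Gaussian tail bounds and a union bound show that $\Pr(\mathcal O)\to1$ as $B\to\infty$.

**Lemma 6.** *On $\mathcal O$, for large $B$ and fixed orders $l\ge0$ and $j\ge1$,*
$$|\partial_v^lZ|\le CB^2n,\qquad|\partial_v^l\partial_u^jZ|\le CB^2\sqrt n.\tag{11}$$
*On every cell outside the root row,*
$$\partial_vZ(v,u)\ge B^2\,1_{\{u=n\}}-JAB.\tag{12}$$

*Proof.* On $\mathcal O$, a decoy profile is nonnegative on the left half of its interval and nonpositive on the right half. Its entries are bounded by $2A$ in absolute value, and it sums to zero. Thus $0\le Y_Q\le ABg_Q$. At each level, $n/g_Q$ boxes meet a given column, so $\sum_{\text{decoys}}Y_Q\le JABn$.

For the root, $-B^2n\le Y_Q\le0$, with $Y_Q(n)=-B^2n$. Since $\psi'\ge0$, these facts give (12) and the first bound in (11).

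On column $i$, we have
$$\partial_u^jZ=\psi^{(j)}(u-i+1)\sum_Q\omega_Q(i)\Big(\psi(v-\tau_Q+1)-\frac vn\Big).$$
The Gaussian terms contribute at most $2A\sqrt{2n}$ to the absolute value of the sum. The terms $A\sigma_I$ contribute at most $A$ per level, because each row interval at that level contains exactly one step. The root contributes at most $B^2$.

A derivative of positive order in $v$ involves at most $J+1$ steps and the linear term, and is $O(B^2)$. This proves the second bound. ∎

### C.2 The target

Write the first $2m$ coordinates of $x$ as complex numbers $z_j=|z_j|e^{2\pi\mathrm i\theta_j}$, for $1\le j\le m$. Put
$$M=\lfloor n^{1/(2(r+1)m)}\rfloor,\qquad T=M^{m-1}.$$
Let $\Omega$ be the skew-symmetric matrix whose flow increases $\theta_j$ at speed $M^{1-j}$ and fixes any remaining coordinate. Then $\|\Omega\|\le2\pi$.

This flow preserves the radii and the linear forms
$$y_j(\theta)=M\theta_{j+1}-\theta_j\qquad(1\le j<m).$$
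The map $y:\mathbb Z^m\to\mathbb Z^{m-1}$ is onto, and its kernel is generated by $\nu_*=(M^{m-1},\dots,M,1)$.

Let $\mathcal K\subset\mathbb R^{2m}$ be the closed unit ball about $z_*=(2,\dots,2)\in\mathbb C^m$. Fix two smooth cutoffs with values in $[0,1]$:

- $\chi(z)$ depends only on the radii, equals one on $\mathcal K$, and has compact support in $\{z_1\cdots z_m\ne0\}$;
- $\phi(y)$ equals one on $[-1/2,1/2]^{m-1}$ and has compact support in $(-1,1)^{m-1}$. For $m=1$, take $\phi=1$.

Define
$$U(x)=\rho\sum_{\nu\in\mathbb Z^m/\mathbb Z\nu_*}Z\Big(\frac nT(\theta_1+\nu_1),\ n\,\chi(z)\,\phi\big(y(\theta+\nu)\big)\Big),\tag{13}$$
with $U=0$ outside the support of $\chi$.

Adding $\nu_*$ to $\nu$ changes the first argument by $n$. Changing the representatives of the angles permutes the terms. Thus $U$ is well defined and smooth. At each point, at most $2^{m-1}$ terms have $\phi\ne0$, and at least one has $\phi=1$.

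Take $p\propto\exp(-|x|^2/2+U)$. A score evaluation can be simulated by at most $2^{m-1}$ grid queries, whose locations depend only on $x$. Call $x$ *safe* if none of them hits the root.

In (13), the derivatives of the first argument are $O(n/T)$, and the $j$th derivatives of the second are $O((nM)^j)$. By (11) and the chain rule, on $\mathcal O$,
$$\|D^jU\|\le C\rho B^2\Big(n(n/T)^{r+1}+\sqrt n\,(nM)^{r+1}\Big)\qquad(0\le j\le r+1).$$
The second term is no larger than the first, because $(TM)^{r+1}\le\sqrt n$. Choose
$$\rho=c_0B^{-2}n^{-1}(T/n)^{r+1}.$$
For a sufficiently small constant $c_0$, we have $p\in\mathcal G_\eta$ on $\mathcal O$. Put
$$\varepsilon=\rho B^2\frac nT=\frac{c_0T^r}{n^{r+1}}\ge c\,n^{-\beta'},\qquad\beta'=\beta_r+\frac r{2(r+1)m}.\tag{14}$$

The second argument in (13) is invariant under the flow of $\Omega$. Hence (12) gives, at every safe point,
$$\Omega x\cdot\nabla U(x)\ge\varepsilon\Big(1_{\mathcal K}(z)-\frac{2^{m-1}JA}{B}\Big).\tag{15}$$

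### C.3 The test field

Fix a constant $0<a\le h^{-2}$, to be chosen below. Let $\mu$ be the centered Gaussian measure on $\mathbb R^{2m}$ with covariance $(1+a)^{-1}I$.

Polynomials are dense in $L^2((1+|z|^2)\mu)$. Approximating $1_{\mathcal K}$ and rescaling, we find a real polynomial $P_0$ with
$$\int(|z-z_*|^2-1)P_0^2\,d\mu=-1.$$
Then $P=1+(|z-z_*|^2-1)P_0^2$ has $\mu$-mean zero and is at least one outside $\mathcal K$. Choose $C_P\ge1$ with $P\ge-C_P$ on $\mathcal K$.

The operator $\Delta-(1+a)z\cdot\nabla$ is diagonal in the Hermite basis, and only constants have eigenvalue zero. There is therefore a polynomial field $q$ on $\mathbb R^{2m}$ with
$$\operatorname{div}q-(1+a)z\cdot q=P.$$
Regard $q$ as a field on $\mathbb R^d$, and put
$$\delta=\frac{\varepsilon}{2C_P},\qquad f(x)=e^{-a|x|^2/2}\big(\Omega x+\delta q(z)\big).$$

The squared $\mathcal H$-norm of a function $f_i$ is a constant times $\int|\hat f_i(\omega)|^2e^{h^2|\omega|^2/2}\,d\omega$. Here each $\hat f_i$ is $e^{-|\omega|^2/2a}$ times a polynomial of bounded degree with bounded coefficients. Hence $\|f\|\le C$. Since $\Omega$ is skew-symmetric,
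$$\mathcal S_pf=e^{-a|x|^2/2}\big(\Omega x\cdot\nabla U+\delta P+\delta\,q\cdot\nabla U\big).$$

We have $\varepsilon1_{\mathcal K}+\delta P\ge\delta$ everywhere. The field $q$ is bounded on the support of $U$, so decreasing $c_0$ ensures $|q\cdot\nabla U|\le1/4$. Finally, $A/B\to0$. Thus, on $\mathcal O$ and for large $B$, (15) gives
$$\mathcal S_pf(x)\ge\frac\delta2\,e^{-a|x|^2/2}\qquad\text{at every safe point }x.\tag{16}$$

### C.4 Particles far from the origin

The bound (16) weakens at infinity, so we treat escaping mass separately.

**Lemma 7.** *There is a constant $C_h$ such that the following holds for large $N$, with $R_N=C_h\sqrt{\log N}$. Suppose that $|s(x)+x|\le1$ everywhere. If a probability measure $\hat p$ on at most $N$ points gives mass at least $1/2$ to $\{|x|>R_N\}$, then $\mathrm{KSD}(\hat p)\ge1/N$.*

*Proof.* For $|y|>R_N$, the field $f_y=-k(y,\cdot)\,y/|y|$ has norm one. With $b=1+h^{-2}$,
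$$\mathcal S_pf_y(x)\ge k(x,y)\big(|y|-1-b|x-y|\big).$$
This is at least $R_N-1$ at $x=y$. At every $x$, it is at least
$$-\sup_{v\ge(R_N-1)/b}bv\,e^{-v^2/2h^2}\ge-\frac1N,$$
provided that $C_h$ is large enough.

Test (1) with $\sum_{|x_i|>R_N}w_if_{x_i}$, which has norm at most one. The squares of these weights sum to at least $1/(4N)$. Separating the diagonal terms gives
$$\mathrm{KSD}(\hat p)\ge\frac{R_N-1}{4N}-\frac1N\ge\frac1N.\qquad∎$$

### C.5 Completion of the proof

Choose $a$ with $aC_h^2/2\le\gamma/3$, and choose $J>5$ with $5\beta'/(J-5)\le\gamma/3$. Let $B$ be the least even integer with $B^{J-5}\ge N$. Then $n\le CN^{J/(J-5)}$, so (14) gives $\varepsilon\ge cN^{-\beta'-\gamma/3}$.

Consider an $N$-query method, extended arbitrarily within its budget to answers that no member of $\mathcal G_\eta$ produces. Fix its random seed, and append its output particles to its queries. This gives a deterministic grid algorithm with at most $2^mN$ queries. By Proposition 3, it hits the root with probability at most $CB^4N/n\le C/B$.

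Now average over the seed. With probability tending to one, $\mathcal O$ holds and all output particles are safe. For large $N$, there is therefore a fixed realization in $\mathcal O$ on which all output particles are safe with probability at least $9/10$ over the seed. Its density $p$ belongs to $\mathcal G_\eta$.

Consider such an output. If at least half of its mass lies outside radius $R_N$, Lemma 7 gives $\mathrm{KSD}(\hat p)\ge1/N$. Otherwise, (1) and (16) give
$$\mathrm{KSD}(\hat p)\ge c\,\varepsilon\,e^{-aR_N^2/2}\ge c\,N^{-\beta'-2\gamma/3}.$$
Both bounds exceed $N^{-\beta'-\gamma}$ for large $N$, and the threshold for $N$ does not depend on the method. ∎
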